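# Inspection Games with Heterogeneous Resources: A Short Proof by Simultaneous Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the equilibrium theorem of McCann and Dahan for a zero-sum inspection game. In this game, detectors of different accuracies search capacitated locations for items of different nonnegative values, and the players have independent private types drawn from finite sets. The main difficulty is to randomize the adversary's items so that prescribed groups of locations receive equal expected value. We do this with an explicit formula: starting from one sorted allocation, a single uniform random number selects a set of disjoint swaps. The verification needs no induction. With $n$ locations and presorted data, the strategy uses at most $n$ allocations, common to all adversary types, and its running-time bound improves on the earlier one by a factor of $n$. The inequality behind the formula also gives a short analysis of the original algorithm, so the original theorem is recovered in full.

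**Key words:** Inspection games; zero-sum games; incomplete information; systematic sampling

**Subject classifications:** Games/group decisions: noncooperative; Military: search/surveillance

## 1. Introduction

### 1.1. Motivation

A customs agency must assign detectors of unequal quality to ports of unequal size. A smuggler must divide goods of unequal value among the same ports. Neither knows exactly what the other has. McCann and Dahan (2025) modeled this situation as a zero-sum game and solved it in polynomial time, although both players have exponentially many actions.

Their equilibrium is easy to describe. The locations fall into zones, and each player makes the opponent indifferent within every zone. The inspector does so by rotating detectors. The adversary cannot rotate, because the contents of a large location do not fit in a small one. McCann and Dahan instead modify a mixed strategy repeatedly and show by induction that four properties survive each modification. One of these concerns the order of the items in every allocation of the current support. This induction is the longest part of their proof, and it leads us to ask: *Can the adversary's equilibrium strategy be written down directly?*

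### 1.2. Contributions

Our results hold under exactly the assumptions of the original theorem, which are listed in Section 2.

– We give an explicit equilibrium strategy for the adversary (Proposition 1). Each location that is short of its target is paired with locations that exceed theirs, and each pair swaps items with a stated probability. The probabilities at any one location sum to at most one, so the swaps can be drawn without conflicts.

– For $n$ locations, $m$ items, $r$ zones and a set $\Theta_A$ of adversary types, this strategy uses at most $n-r+1$ allocations in total and is computed in $O(m(n+|\Theta_A|))$ time. The earlier bounds are $n-r+|\Theta_A|$ and $O(mn(n+|\Theta_A|))$.

– The original theorem is stated for the outputs of particular algorithms, and we prove that statement too (Proposition 3 and Theorem 1). The ordering property turns out to be unnecessary. A reader who wants only an equilibrium and the value of the game can skip Proposition 3.

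### 1.3. Related Work

The model, the zones, the equilibrium conditions of Lemma 2 and the inspector's strategy are due to McCann and Dahan (2025). We reprove what we need and assume none of their results. Their proof is the only earlier one that we know of. McCann and Dahan (2022) had already rotated detectors in a game with identical items. Dziubiński and Roy (2018) and Bahamondes and Dahan (2024) solve related hide-and-seek games by finding marginals and then decomposing them iteratively. Partitions into blocks of decreasing average also appear in Fujishige's (1980) lexicographically optimal bases, which Hellerstein and Lidbetter (2023) connect to search games.

Our construction borrows three ideas. Equalizing a vector by transfers between pairs of coordinates is classical (Hardy et al. 1952). Pairing cumulative deficits with cumulative surpluses, and dividing by the gap to obtain a probability, is the mechanism of the inverse transform martingale coupling of Jourdain and Margheriti (2020). Selecting events by laying their probabilities end to end and shifting a unit grid is Madow's (1949) systematic sampling. We add the observation that these ideas together produce disjoint, feasible swaps even when capacities differ. The only outside result used in the proofs is the rearrangement inequality.

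## 2. Problem Description

Locations $1,\dots,n$ have integer capacities $c_1\ge\dots\ge c_n\ge1$, with total $m$. The inspector and the adversary privately draw independent types from finite sets $\Theta_I$ and $\Theta_A$, according to commonly known priors. An inspector of type $\tau$ has $n$ detectors with rates $1\ge d^\tau_1\ge\dots\ge d^\tau_n\ge0$. An adversary of type $\theta$ has $m$ items with values $0\le v^\theta_1\le\dots\le v^\theta_m$. Zero entries represent absent resources. We write $\bar d$ and $\bar v$ for the prior means of these vectors, and $w(S)=\sum_{s\in S}w_s$ for any vector $w$.

An *inspection plan* is a permutation $\varphi$ that sends detector $\varphi(\ell)$ to location $\ell$. An *allocation plan* $\psi$ partitions the items into sets $\psi(\ell)$ of size $c_\ell$. The inspector maximizes, and the adversary minimizes, the expectation of

$$\sum_{\ell=1}^n d^\tau_{\varphi(\ell)}\,v^\theta(\psi(\ell)).$$

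A *strategy* gives each type of a player a distribution over plans. A pair of strategies is a *Nash equilibrium* if every type of each player is best responding, and its expected payoff is then the *value* of the game. Averaging over types and plans, we define

$$\zeta_\ell=\mathbb E\big[d^\tau_{\varphi(\ell)}\big],\qquad \xi_\ell=\mathbb E\big[v^\theta(\psi(\ell))\big].$$

By independence, the expected payoff is $\sum_\ell\zeta_\ell\xi_\ell$. As in the original paper, running times count arithmetic operations and comparisons on data sorted as above.

## 3. Construction and Computation of Equilibrium Strategies

### 3.1. Preliminary Analysis

Let $\psi^0$ be the sorted allocation, which gives the first $c_1$ items to location 1, the next $c_2$ to location 2, and so on. Put $a_\ell=\bar v(\psi^0(\ell))$.

The zones are those of Algorithm 1 of McCann and Dahan (2025). Start from $k_0=0$. While $k_{i-1}<n$, let $k_i$ be the largest $k>k_{i-1}$ that maximizes the average of $a_{k_{i-1}+1},\dots,a_k$. This gives *demarcation locations* $0=k_0<\dots<k_r=n$ and *zones* $Z_i=\{k_{i-1}+1,\dots,k_i\}$ of sizes $n_i$. Set

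$$\bar\xi_i=\frac{a(Z_i)}{n_i},\qquad \bar\zeta_i=\frac{\bar d(Z_i)}{n_i}.$$

The *target* of a location $\ell\in Z_i$ is $t_\ell=\bar\xi_i$.

**LEMMA 1.** *We have $\bar\xi_1>\dots>\bar\xi_r$. Moreover, $\sum_{\ell\le h}(t_\ell-a_\ell)\ge0$ for every $h$, with equality when $h$ is a demarcation location.*

Call a plan *zonal* if it gives each zone the same detectors as the identity permutation does, or the same items as $\psi^0$ does. Call a strategy *balanced* if it uses only zonal plans and, for all $i$ and all $\ell\in Z_i$, has $\zeta_\ell=\bar\zeta_i$ (for the inspector) or $\xi_\ell=\bar\xi_i$ (for the adversary).

**LEMMA 2.** *Every pair of balanced strategies is a Nash equilibrium.*

The adversary will reach the targets by one kind of move. Given a plan $\psi$ and locations $j<k$, a *swap* exchanges all of $\psi(k)$ with a set $S\subseteq\psi(j)$ of size $c_k$. Such a set exists because $c_j\ge c_k$. For any nonnegative item values $w$, the net value moved from $k$ to $j$ is

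$$w(\psi(k))-w(S)\ \ge\ w(\psi(k))-w(\psi(j)). \tag{1}$$

Thus, when the later location holds more value, any swap moves at least the whole difference.

### 3.2. Equilibrium Strategies and Their Computation

Define the *deficit* $\delta_\ell=\max\{t_\ell-a_\ell,0\}$ and the *surplus* $\varepsilon_\ell=\max\{a_\ell-t_\ell,0\}$ of each location. Their running totals are $P_h=\sum_{\ell\le h}\delta_\ell$ and $Q_h=\sum_{\ell\le h}\varepsilon_\ell$. Lemma 1 says that

$$Q_h\le P_h\ \text{ for all } h,\ \text{ with equality at demarcation locations.} \tag{2}$$

In particular, the intervals $D_j=[P_{j-1},P_j)$ and the intervals $E_k=[Q_{k-1},Q_k)$ form two partitions of $[0,P_n)$, in which some parts may be empty.

**The simultaneous-swap strategy.**

1. List the nonempty intersections $D_j\cap E_k$ from left to right as $J_1,\dots,J_N$.
2. For $J_e=D_j\cap E_k$, let *swap $e$* exchange $\psi^0(k)$ with the first $c_k$ items of $\psi^0(j)$. Let $g_e$ be the net $\bar v$-value that it moves from $k$ to $j$, and put
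$$p_e=\frac{|J_e|}{g_e},\qquad T_0=0,\qquad T_e=p_1+\dots+p_e,$$
where $|J_e|$ is the length of $J_e$.
3. Whatever the type, draw $\omega$ uniformly from $[0,1)$. Starting from $\psi^0$, perform every swap $e$ for which $[T_{e-1},T_e)$ contains a point of $\omega+\mathbb Z$.

**PROPOSITION 1.** *The simultaneous-swap strategy is well defined and balanced. It uses at most $n-r+1$ plans, which can be listed with their probabilities in $O(m(n+|\Theta_A|))$ time.*

**EXAMPLE 1.** Let $c=(2,2,1,1,1)$ and $\bar v=(0,0,1,1,6,6,6)$. Then $a=(0,2,6,6,6)$, and there is one zone, with target 4. The three intersections each have length 2 and pair the locations $(1,3)$, $(1,4)$ and $(2,5)$. Their swaps move values $6$, $6$ and $5$, so $p=(\frac13,\frac13,\frac25)$ and $T_3=\frac{16}{15}$. The adversary acts as follows.

| $\omega$ | $[0,\frac1{15})$ | $[\frac1{15},\frac13)$ | $[\frac13,\frac23)$ | $[\frac23,1)$ |
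|---|---|---|---|---|
| Swaps performed | 1 and 3 | 1 | 2 | 3 |

Each swap moves an expected value of 2, and every location ends with expected value 4. △

We turn to the inspector. In the *rotation strategy*, every type draws $\omega$ uniformly from $[0,1)$. Then, starting from the identity permutation, it shifts the detectors of each zone $Z_i$ cyclically by $\lfloor n_i\omega\rfloor$ places. Algorithm 3 of McCann and Dahan (2025) tabulates exactly this distribution. It sorts the fractions $h/n_i$, uses the gaps between them as probabilities, and advances the shift in $Z_i$ at each multiple of $1/n_i$.

**PROPOSITION 2.** *The rotation strategy is balanced, uses at most $n-r+1$ plans, and is computed in $O(n(n+|\Theta_I|))$ time.*

These two propositions and Lemma 2 already solve the game. To recover the original statement as well, we recall Algorithm 2 of McCann and Dahan (2025), which we call the *sequential procedure*.

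Every type starts by playing $\psi^0$, and the zones are treated in turn. While some location $\ell\in Z_i$ is off target, meaning $\xi_\ell\ne\bar\xi_i$, the procedure runs a *round*. Let $j$ be the last location of $Z_i$ with $\xi_j<\bar\xi_i$, and let $k$ be the first later location of $Z_i$ with $\xi_k>\bar\xi_i$. The round repeats the following *step* until $j$ or $k$ is on target:

> Choose a type $\theta$, a plan $\psi$ in its support, and a swap that moves positive net $v^\theta$-value from $k$ to $j$. Shift that type's probability from $\psi$ to the swapped plan until $\psi$ has none left, or $j$ or $k$ is on target.

The original time bound refers to a *one-pass implementation*. In each round, it visits the type–plan pairs of the support once each. It tries the swap that uses the $c_k$ most valuable items at $j$, and skips the pair if that swap is not allowed.

**PROPOSITION 3.** *Whatever choices are made, the sequential procedure is well defined and terminates. It returns a balanced strategy with at most $n-r+|\Theta_A|$ type–plan pairs in its support. The one-pass implementation completes every round and takes $O(mn(n+|\Theta_A|))$ time.*

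We can now state the main result. With the second choice of $\sigma_A^*$, it is Theorem 1 of McCann and Dahan (2025).

**THEOREM 1.** *In the game of Section 2, let $\sigma_I^*$ be the rotation strategy. Let $\sigma_A^*$ be either the simultaneous-swap strategy or any output of the sequential procedure. Then $(\sigma_I^*,\sigma_A^*)$ is a Nash equilibrium, and the value of the game is*

$$\sum_{i=1}^r\frac1{n_i}\Big(\sum_{\ell\in Z_i}\bar d_\ell\Big)\Big(\sum_{\ell\in Z_i}\bar v(\psi^0(\ell))\Big)=\sum_{i=1}^r n_i\,\bar\zeta_i\,\bar\xi_i. \tag{3}$$

*The value can be computed in $O(n^2+n|\Theta_I|+m|\Theta_A|)$ time, and hence in $O(n(|\Theta_I|+m|\Theta_A|))$ time.*

The rotation and simultaneous-swap strategies are defined from $c$ and $\bar v$ alone. This makes visible the observation of McCann and Dahan that an equilibrium can be chosen without reference to the detection rates.

## 4. Conclusion

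The adversary can equalize the zones of this game with one set of disjoint swaps applied to the sorted allocation. The reason is inequality (1). A swap moves at least the deficit of one location plus the surplus of the other, so no location needs a total swap probability above one. The argument relies on nonnegative additive values and on detection rates that do not depend on the item. We have not treated item-dependent detection, nor the resource acquisition problem that McCann and Dahan build on the equilibrium.

## Proofs of Statements

*Proof of Lemma 1.* If $\bar\xi_{i+1}\ge\bar\xi_i$, then the average of $a$ over $Z_i\cup Z_{i+1}$ is at least $\bar\xi_i$. This contradicts the choice of $k_i$ as the largest maximizer. For the second claim, a whole zone contributes zero to the sum. An initial segment of $Z_i$ has average at most $\bar\xi_i$, so its contribution is nonnegative. □

*Proof of Lemma 2.* The rearrangement inequality states that the sum of products of two real sequences, over all ways of pairing their terms, is largest when they are sorted in the same order and smallest when they are sorted in opposite orders (Hardy et al. 1952, Chapter X).

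An inspector of type $\tau$ who plays $\varphi$ earns $\sum_\ell d^\tau_{\varphi(\ell)}\xi_\ell$. Both $d^\tau$ and $\xi$ are nonincreasing, the latter by Lemma 1, so the identity permutation is a best response. Since $\xi$ is constant on zones, every zonal plan earns the same amount.

An adversary of type $\theta$ who plays $\psi$ loses $\sum_\ell\zeta_\ell v^\theta(\psi(\ell))$. View location $\ell$ as $c_\ell$ slots of weight $\zeta_\ell$. These weights are nonincreasing, being averages of $\bar d$ over consecutive blocks, while $v^\theta$ is nondecreasing. Hence $\psi^0$ is a best response. Since $\zeta$ is constant on zones, every zonal plan loses the same amount. □

*Proof of Proposition 1.* **Each swap is feasible and stays in a zone.** Take $x\in J_e=D_j\cap E_k$. By (2), $P_{j-1}\le x<Q_k\le P_k$, so $j\le k$. Since $\delta_j>0$ and $\varepsilon_k>0$, we have $j\ne k$. A demarcation location $h$ with $j\le h<k$ would give $x<P_j\le P_h=Q_h\le Q_{k-1}\le x$, which is impossible. Thus $j<k$ lie in the same zone. In particular $t_j=t_k$, and (1) yields

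$$g_e\ \ge\ a_k-a_j\ =\ \delta_j+\varepsilon_k\ >\ 0. \tag{4}$$

**The swaps performed are disjoint.** Let $\ell$ have a positive deficit. The swaps that involve $\ell$ are those with $J_e\subseteq D_\ell$. Their indices are consecutive, and by (4),

$$\sum_{e:\,J_e\subseteq D_\ell}p_e\ \le\ \sum_{e:\,J_e\subseteq D_\ell}\frac{|J_e|}{\delta_\ell}\ =\ 1.$$

Their intervals $[T_{e-1},T_e)$ therefore tile a half-open interval of length at most one. Such an interval contains at most one point of $\omega+\mathbb Z$, so at most one of these swaps is performed. The same argument, with $E_\ell$ and $\varepsilon_\ell$, applies to a location with a positive surplus. Other locations take part in no swap. Hence every $\omega$ yields a feasible zonal plan.

**The targets are met.** Since $p_e\le1$, swap $e$ is performed with probability $p_e$, independently of the type. It thus moves an expected value of $p_eg_e=|J_e|$. Location $\ell$ gains $|D_\ell|=\delta_\ell$ in total and loses $|E_\ell|=\varepsilon_\ell$. Therefore $\xi_\ell=a_\ell+\delta_\ell-\varepsilon_\ell=t_\ell$.

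**Support and time.** Zone $Z_i$ has at most $n_i$ nonempty intervals $D_\ell$ and $E_\ell$ altogether. Each intersection from that zone shares its right endpoint with one of these intervals, and the last shares it with two. The zone thus has at most $n_i-1$ intersections, and $N\le n-r$. As $\omega$ runs through $[0,1)$, the plan can change only at the fractional parts of $T_1,\dots,T_N$. So at most $n-r+1$ plans occur.

Computing $\bar v$ takes $O(m|\Theta_A|)$ time. The zones, the intersections and the sorted fractional parts take $O(n^2)$ time, apart from computing the $g_e$. Each $g_e$ and each plan takes $O(m)$ time. The bound follows because $n\le m$. □

*Proof of Proposition 2.* Each plan is zonal. The shift in $Z_i$ is uniform on $\{0,\dots,n_i-1\}$ and independent of the type, so $\zeta_\ell=\bar\zeta_i$ for all $\ell\in Z_i$. The plan changes only at the points $h/n_i$ with $0<h<n_i$, of which there are at most $n-r$. Sorting these points and writing the plans takes $O(n^2)$ time. Copying the probabilities for each type takes $O(n|\Theta_I|)$ time. □

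*Proof of Proposition 3.* **The locations $j$ and $k$ exist.** Fix a zone and put $x_\ell=\xi_\ell-\bar\xi_i$ for $\ell\in Z_i$. We keep one invariant from the original analysis: the $x_\ell$ sum to zero, and their sum over every final segment of $Z_i$ is nonnegative. It holds initially by Lemma 1. If $x\ne0$, the zero total shows that $j$ exists, and the segment starting at $j$ shows that $k$ exists. A round moves value from $k$ to $j$ and leaves $x_k\ge0$. It changes only sums over segments that start after $j$, and all terms of those sums remain nonnegative. So the invariant persists.

**Each round can be completed.** Call a pair $(\theta,\psi)$ in the support *inverted* if $v^\theta(\psi(j))<v^\theta(\psi(k))$. While the round lasts we have $\xi_j<\xi_k$, so some pair is inverted. By (1), every swap of an inverted pair is allowed. Hence a step is always available. Each step other than the last replaces a plan by one with strictly less value at $k$. There are finitely many plans, so the round ends.

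In the one-pass implementation, a skipped pair is not inverted. Neither is the result of an allowed swap, since $j$ then holds at least $v^\theta(\psi(k))$ and $k$ holds less. A full pass would thus leave no inverted pair, so the round ends during the pass.

**Support and time.** Each round puts a location on target, and that location is never touched again. The last round in a zone puts two on target, because the $x_\ell$ sum to zero. There are therefore at most $n-r$ rounds. Only the last step of a round can enlarge the support, and it adds at most one pair. This gives the bound $n-r+|\Theta_A|$. All swaps stay within zones, so the output is balanced. A pass costs $O(m)$ per pair, which gives the time bound.

Finally, the original pseudocode assigns the shifted probability to the swapped plan instead of adding it. The two are equivalent. When a step leaves both the old and the swapped plan in the support, they differ at both $j$ and $k$, one of which is now on target. Consequently, any two plans of one type always differ at a location that is on target. Swaps do not touch such locations, so the swapped plan is never already in that type's support. □

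*Proof of Theorem 1.* Both strategies are balanced, by Proposition 2 and either Proposition 1 or Proposition 3. By Lemma 2 they form a Nash equilibrium. Its payoff is $\sum_\ell\zeta_\ell\xi_\ell=\sum_i n_i\bar\zeta_i\bar\xi_i$, which is (3). Computing $\bar d$, $\bar v$ and $a$ takes $O(n|\Theta_I|+m|\Theta_A|)$ time. Each zone is found by one scan with a running sum, for $O(n^2)$ time in all, and (3) then takes $O(n)$ time. The last bound follows from $n\le m$. □
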